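# ON THE LIMITS OF SURE SCREENING WITH NEARLY COLLINEAR RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-response rank canonical correlation screening has a Spearman version and a Kendall version. The theory for both assumes a lower bound on the smallest eigenvalue of the rank correlation matrix of the $q$ responses. We determine what can be achieved from $n$ observations, in the worst case over distributions with continuous marginals, when this matrix is only assumed to be nonsingular. For the Spearman version, no rule beats random selection, even when $q=2$. The Kendall statistics of $p$ predictors are uniformly consistent if $q\le\log n/\log\log n$ and $q\log p=o(n)$, whereas no estimator is uniformly consistent if $q\ge(1+\varepsilon)\log n/\log\log n$. Screening remains possible beyond this point, but not by thresholding these statistics. Suppose that the conditionally active predictors lie in a set of at most $s$ predictors whose Kendall utilities exceed all others by $\delta$. Under growth conditions on $p$, and with $q=n^{o(1)}$ and $q\log q/\log n\to\infty$, the smallest model size that permits sure screening is $s\exp\{\Theta(q\log q/\log n)\}$ for a small fixed $\delta$. It is $sq^{(\kappa/2+o(1))q}$ for $\delta=n^{-\kappa}$, $0<\kappa<1/2$. We construct rules that attain these sizes.

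*Key words and phrases:* Anti-Hadamard matrix, canonical correlation, minimax lower bound, multi-response data, rank correlation, sure screening property.

## 1. Introduction

Data sets with many responses often contain some that are nearly redundant. DNA copy numbers at neighboring loci are a familiar example. Redundancy is a delicate case for a screening method that exploits the dependence among the responses by inverting their correlation matrix.

One such method is the multi-response rank canonical correlation screening (mRCC) of He, Zhou and Zou (2021). It scores the predictor $X_k$ by an estimate of

$$\omega_k=\tau_k^{\mathrm T}T^{-1}\tau_k, \tag{1.1}$$

where $T$ is the Kendall correlation matrix of the responses and $\tau_k$ contains their Kendall correlations with $X_k$. This version is called mRCC2. The version mRCC1 uses Spearman correlations instead. Their analysis requires no moments, and rests on two assumptions. The first, (C1) or (C1′), is that the smallest eigenvalue of the rank correlation matrix is at least a constant times $1/q$. The second, (C2) or (C2′), is a gap between the utilities inside and outside a set containing the active predictors. The authors note that (C1) may fail in their first simulation example.

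Marginal screening was introduced by Fan and Lv (2008), and Li et al. (2012) developed a version based on Kendall's correlation. Li, Zhong and Zhu (2012) and Liu et al. (2022) treat multivariate responses through the distance correlation and the projection correlation, which involve no matrix inverse. Spectral-norm error bounds for rank correlation matrices are available under Gaussian or elliptical copulas (Mitra and Zhang (2014); Wegkamp and Zhao (2016); Han and Liu (2017)). Applying such additive bounds to (1.1) again requires an eigenvalue condition. Rarely sampled design points are a known obstacle in least squares (Mourtada (2022)), and Weinberger (2026) obtains sharp sample thresholds of this type for low-degree polynomials on the uniform Boolean cube. To our knowledge, the cost of removing the eigenvalue condition from rank-based screening has not been determined.

Our goal is to find this cost, in the worst case over distributions with continuous marginals and a nonsingular rank correlation matrix. For mRCC1, the condition cannot be removed even with two responses. For mRCC2, it can be removed from the uniform consistency result up to $q=(1+o(1))\log n/\log\log n$, and no further. Beyond that point, inactive predictors can all receive the largest possible score. Our main result shows that the uncertainty is nevertheless confined to about $q\log q/\log n$ directions, and that this number determines the minimax size of the screened model. For example, take a bounded number of leading predictors, a small fixed gap, $p\ge3n$ and $q\log p=o(n)$. Then the customary model size $n/\log n$ can be guaranteed for $q$ up to order $(\log n)^2/\log\log n$, and not for larger orders.

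The rate $q^q$ behind these results comes from ill-conditioned sign matrices. Graham and Sloane (1984) asked how large the inverse of a $q\times q$ binary matrix can be. Alon and Vũ (1997), building on Håstad (1994), showed that the answer is $q^{q/2+o(q)}$. We need many ill-conditioned directions with explicit coefficients, so we give a direct construction. To turn sign vectors into distributions, we use a variant of the extremal mixtures of McNeil, Nešlehová and Smith (2022). Our upper bounds use a weight-free property of least squares (Ben-Tal and Teboulle (1990); Miao and Ben-Israel (1993)) and ideas from polytope approximation, credited in Section 3.

Section 2 gives the limits of the two existing methods. Section 3 introduces two new screening rules, and Section 4 proves their optimality. Section 5 contains a numerical example. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|v\|_M=(v^{\mathrm T}Mv)^{1/2}$. The letter $C$ denotes a universal constant that may change between appearances, and TV denotes the total variation distance. Throughout, $n\ge3$, $p\ge2$ and $q\ge2$. All parameters may depend on $n$.

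## 2. Limits of the Existing Screening Methods

### 2.1. The setting

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$, which has continuous marginals. For an independent copy $(X',Y')$, put

$$a=\operatorname{sgn}(Y-Y')\in\{\pm1\}^q,\qquad x_k=\operatorname{sgn}(X_k-X_k').$$

Then $T=E(aa^{\mathrm T})$ and $\tau_k=E(x_ka)$. Let $\mathcal P$ be the class of all such distributions with $T$ nonsingular. This is the least that is needed to define (1.1).

Averaging over all pairs of observations gives $\hat T$ and $\hat\tau_k$. Choose a largest nonsingular principal submatrix of $\hat T$, and let $\hat b_k$ be the solution of $\hat T\hat b_k=\hat\tau_k$ supported on its coordinates. The mRCC2 statistic is $\hat\omega_k=\hat b_k^{\mathrm T}\hat\tau_k$. Both $\omega_k$ and $\hat\omega_k$ are squared norms of projections of $x_k$, so they lie in $[0,1]$.

The active set $\mathcal A$ consists of those $k$ for which $Y$ is not conditionally independent of $X_k$ given the other predictors.

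### 2.2. The Spearman version

The utility $\omega_k^{\mathrm{mRCC1}}$ is the squared multiple correlation between $X_k$ and $Y_1,\dots,Y_q$ after each variable is transformed by its own distribution function.

**Theorem 1.** *Consider the distributions with continuous marginals and a nonsingular Spearman matrix of the responses, for which one predictor has $\omega_k^{\mathrm{mRCC1}}=1$ and the others are independent of $(X_k,Y)$. For every $n$ and $q\ge2$, any rule $\hat{\mathcal A}$ that retains at most $d$ predictors satisfies*

$$\inf\Pr(\mathcal A\subset\hat{\mathcal A})\le d/p,$$

*where the infimum is over these distributions. Any estimator of $\omega_1^{\mathrm{mRCC1}}$ has worst-case mean absolute error at least $1/2$.*

### 2.3. The Kendall version

The Kendall version behaves differently, because $a$ takes only finitely many values.

**Theorem 2.**

1. *For every distribution in $\mathcal P$,*
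$$E\max_k|\hat\omega_k-\omega_k|\le C\,\frac{\sqrt{q\log p}+q^{3/2}(q/4)^{q/2}}{\sqrt n}.$$
*This tends to zero if $q\le\log n/\log\log n$ and $q\log p=o(n)$.*

2. *Let $q\ge(1+\varepsilon)\log n/\log\log n$ for a fixed $\varepsilon>0$. Then the minimax mean absolute error for estimating a single utility over $\mathcal P$ tends to $1/2$. Moreover, there are distributions in $\mathcal P$ with $\mathcal A=\{1\}$ such that*
$$\omega_1\to1,\qquad \max_{k\ge2}\omega_k\to0,\qquad \Pr(\hat\omega_1=\dots=\hat\omega_p=1)\to1.$$

In the second part, the gap is asymptotically as large as possible. Yet, with probability tending to one, a threshold on $\hat\omega_k$ keeps the active predictor only by keeping all $p$ predictors.

## 3. A New Approach: Screening by Maximal Volume

### 3.1. The uncertainty has low dimension

We retain only the following form of the gap condition (C2′). Here $1\le s<p$ and $0<\delta\le1$ are given.

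**(G)** There is a nonempty set $\tilde{\mathcal A}\supset\mathcal A$ with $|\tilde{\mathcal A}|\le s$ such that $\min_{k\in\tilde{\mathcal A}}\omega_k-\max_{k\notin\tilde{\mathcal A}}\omega_k\ge\delta$.

We show in the Appendix that $\omega_k-\hat\omega_k$ is approximately an unknown quadratic form in $\hat b_k$, common to all predictors. This form matters only in directions where the $\hat b_k$ are very large. There are few such directions, because all minors of $(\hat b_1,\dots,\hat b_p)$ are bounded in terms of $q$ alone. It is therefore enough to keep a set of predictors that represents the extremes in these directions.

Given finitely many vectors, a *maximal-volume basis* is a basis of their span, chosen from among them, whose parallelepiped has the largest volume. By Cramer's rule, each of the given vectors has coordinates in $[-1,1]$ in this basis.

### 3.2. A rule for a fixed or slowly vanishing gap

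Put $L=\delta\sqrt n/(q\log n)$, and suppose that $L>1$. Let $t_\delta$ be the least positive integer $t$ with $(1+\sqrt{\delta/19})^t>2e(1+t)$. **Rule 1** has three steps.

1. Let $\Pi$ be the projection onto the eigenvectors of $\hat T$ with eigenvalues at most $L^{-2}$. Start with the subspace $U=\{0\}$. While some $\Pi\hat b_k$ is at distance more than $L$ from $U$, adjoin it to $U$. Let $\hat r$ be the final dimension.

2. Let $u_k$ be the orthogonal projection of $\hat b_k$ onto $U$, and put $z_k=(\hat\omega_k-u_k^{\mathrm T}\hat Tu_k,\ u_k)\in\mathbb R\times U$. Let $\Phi_k$ list all monomials of degree at most $\nu=t_\delta(\hat r+1)$ in the $\hat r+1$ coordinates of $z_k$.

3. Repeat $s$ times: find a maximal-volume basis of the $\Phi_k$ not yet retained, and retain the corresponding predictors.

The use of polynomial features, analyzed with Chebyshev polynomials, is due to Barvinok (2014). Repeated removal is the peeling device of Agarwal, Har-Peled and Yu (2008).

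### 3.3. A rule for a polynomially small gap

Let the columns of $\hat B$ be a maximal-volume basis of $\hat b_1,\dots,\hat b_p$, and write $\hat b_k=\hat B\alpha_k$. Let $\sigma_1\ge\sigma_2\ge\cdots>0$ be the singular values of $\hat B$, with right singular vectors $o_1,o_2,\dots$. Define

$$\theta_{ki}=o_i^{\mathrm T}\alpha_k,\qquad \bar\rho=\frac{q\log n}{\sqrt n},\qquad \gamma_i=\min(1,\bar\rho\sigma_i).$$

Call a symmetric matrix $H$ *admissible* if $|H_{ij}|\le5q\min(\gamma_i,\gamma_j)$ for all $i,j$, and put $\psi_k(H)=\hat\omega_k+\theta_k^{\mathrm T}H\theta_k$.

**Rule 2** retains $k$ if, for some admissible $H$, the inequality $\psi_k(H)\ge\psi_l(H)+\delta/2$ holds for all but at most $s-1$ indices $l\ne k$. We bound its size by the device of adding a point to its gradient, which goes back to Minty (1962) and, in polytope approximation, to Dudley (1974).

## 4. The Sure Screening Property and the Minimax Model Size

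The first theorem gives the guarantees for the two rules. It involves no eigenvalue of $T$.

**Theorem 3.**

1. *For every distribution in $\mathcal P$ satisfying* (G)*, each rule retains all of $\tilde{\mathcal A}$ with probability at least*
$$1-C\Big\{\delta^{-1}\sqrt{(q\log p)/n}+(\log n)^{-2}\Big\}.$$

2. *Rule 1 always retains at most $s\{C\delta^{-1/2}\log(2/\delta)\}^{1+q\log q/(2\log L)}$ predictors.*

3. *If $q\to\infty$, $\log q=o(\log n)$ and $\delta=n^{-\kappa+o(1)}$ with $0<\kappa<1/2$, then Rule 2 always retains at most $sq^{(\kappa/2+o(1))q}$ predictors.*

Define the *minimax model size* $d^*$ as the least $d$ for which some rule with $|\hat{\mathcal A}|\le d$ has $\Pr(\mathcal A\subset\hat{\mathcal A})\ge1/2$ for every distribution in $\mathcal P$ satisfying (G). The rule may be randomized, may depend on $s$ and $\delta$, and need not be based on ranks. Put $c_0=(2\pi e\cdot44^3)^{-1}$; we have not optimized this constant.

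**Theorem 4.** *Suppose that a Hadamard matrix of order $4g$ exists, where $5\le g\le q/8$. Let*

$$\ell=\Big\lceil\frac{\log n}{2\log g}\Big\rceil,\qquad r=\Big\lfloor\frac{4g-2}{\ell+1}\Big\rfloor.$$

*If $r\ge1$ and $\delta<c_0$, then $d^*\ge\frac13\min\{p,\ s(c_0/\delta)^{r/2}\}$.*

The upper and lower bounds match.

**Theorem 5.** *Let $r_n=q\log q/\log n$. Suppose that $r_n\to\infty$, $\log q=o(\log n)$, $p\ge s\delta^{-r_n}$, $q\log p=o(n\delta^2)$, and $\delta\ge n^{-\kappa_0}$ for a fixed $\kappa_0<1/2$.*

1. *If $\delta<c_0$ is fixed, then $\log(d^*/s)\asymp r_n$, with constants depending only on $\delta$.*

2. *If $\delta\to0$, then*
$$\log\frac{d^*}{s}=\Big\{\frac12+o(1)\Big\}\frac{q\log q}{\log n}\log\frac1\delta.$$
*In particular, $d^*=sq^{(\kappa/2+o(1))q}$ when $\delta=n^{-\kappa+o(1)}$ with $\kappa>0$.*

*In both cases, the upper bound is attained with coverage probability tending to one.*

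When $q=n^{o(1)}$, the gap scale $q^4n^{-\kappa}$ of He, Zhou and Zou (2021) is of the form $n^{-\kappa+o(1)}$. At that scale, the leading term of $\log(d^*/s)$ involves $n$ only through $\kappa$ and $q$.

**Corollary 1.** *Fix $s$ and $\delta<c_0$. Suppose that $p\ge3n$ and $q\log p=o(n)$. There are constants $0<c_1<c_2$, depending only on $\delta$, such that for all large $n$,*

$$d^*\le\frac n{\log n}\quad\text{if }q\le c_1\frac{(\log n)^2}{\log\log n},\qquad d^*\ge n\quad\text{if }q\ge c_2\frac{(\log n)^2}{\log\log n}.$$

**Remark 1.** Read literally, the definition of the active set in He, Zhou and Zou (2021) is marginal, so that every inactive predictor is independent of $Y$. We use the conditional definition, as their simulations with correlated predictors require. Theorems 1 and 3 and the estimation bounds in Theorem 2 hold under either definition. The screening example in Theorem 2 and the lower bound in Theorem 4 use inactive predictors that are marginally dependent on $Y$. They do not apply under the marginal definition.

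**Remark 2.** These are worst-case results. The least favorable distributions have continuous marginals but no joint density. The two rules are designed to attain $d^*$, and we make no claim about their computational cost.

## 5. A Numerical Example

The genomic study in He, Zhou and Zou (2021) has $q=61$ responses. For this $q$, the proof of Theorem 2 can use a Hadamard matrix of order 28, which gives $M\ge7^{25}$ in (A.6). Take $\gamma=10^{-3}$ and $\eta=10^{-38}$ there. We obtain two distributions in $\mathcal P$, one with $\omega_2=1$ and the other with $\omega_2<0.002$. The laws of samples from them are within total variation distance $0.01$ for every $n\le10^{36}$. This says nothing about that particular data set. It shows that, with 61 responses, a guarantee for estimating the utilities at any realistic sample size needs more than nonsingularity.

## Appendix

Put $D_q=q^{q/2}2^{1-q}$, which is nondecreasing in $q$. The first lemma is a form of the least-squares property cited in the Introduction.

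**Lemma 1.** *Almost surely, every minor of $(\hat b_1,\dots,\hat b_p)$ has absolute value at most $D_q$.*

**Proof of Lemma 1.** After discarding the coordinates on which all $\hat b_k$ vanish by definition, we may assume that $\hat T$ is nonsingular. In this proof, $(a,x)$ comes from a uniformly chosen pair of observations.

Fix a set $J$ of rows and a set $J'$ of columns of the same size. Obtain $\tilde a$ from $a$ by replacing the coordinates in $J$ by $(x_k)_{k\in J'}$. The matrix $\hat T^{-1}E(a\tilde a^{\mathrm T})$ is the identity with the columns in $J$ replaced by $(\hat b_k)_{k\in J'}$. Its determinant is therefore the minor in question.

Let the rows of $A$ and $\tilde A$ be $q$ independent copies of $a$ and $\tilde a$, drawn jointly. By the Cauchy–Binet formula, the minor equals

$$\frac{\det E(a\tilde a^{\mathrm T})}{\det E(aa^{\mathrm T})}=\frac{E(\det A\det\tilde A)}{E\{(\det A)^2\}}.$$

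Hadamard's inequality gives $|\det\tilde A|\le q^{q/2}$. Subtracting the first row of $A$ from the others shows that $\det A$ is a multiple of $2^{q-1}$. Hence $|\det A\det\tilde A|\le D_q(\det A)^2$. ∎

Define

$$\hat\epsilon=\max_k\|\hat\tau_k-\tau_k\|_{T^{-1}},\qquad \hat\rho=\|T^{-1/2}(\hat T-T)\|.$$

**Lemma 2.** *For every distribution in $\mathcal P$, we have $E\hat\epsilon\le C\sqrt{(q\log p)/n}$ and $E\hat\rho^2\le3q^2/n$.*

**Proof of Lemma 2.** A U-statistic of order two is an average of means over $N=\lfloor n/2\rfloor\ge n/3$ disjoint pairs (Hoeffding (1963)). By Jensen's inequality, it suffices to treat means of $N$ independent copies $(a^{(i)},x^{(i)})$.

Put $w_i=T^{-1/2}a^{(i)}$, so that $E\|w_i\|^2=q$. Bounding the spectral norm by the Frobenius norm gives

$$E\hat\rho^2\le N^{-1}E\big(\|w_1\|^2\|a^{(1)}\|^2\big)=q^2/N.$$

By symmetrization, $E\hat\epsilon\le2N^{-1}E\max_kF_k$, where $F_k=\|\sum_i\varsigma_ix_k^{(i)}w_i\|$ and the $\varsigma_i$ are independent fair signs. Condition on the data, and put $V=\sum_i\|w_i\|^2$. Each $F_k$ has mean at most $\sqrt V$, and changes by at most $2\|w_i\|$ when $\varsigma_i$ is flipped. By the bounded differences inequality, it is sub-Gaussian with variance proxy $V$. Thus the conditional mean of $\max_kF_k$ is at most $\sqrt V(1+\sqrt{2\log p})$. Finally, $E\sqrt V\le\sqrt{Nq}$. ∎

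All of our upper bounds use the symmetric matrix

$$\Gamma=\hat TT^{-1}\hat T-\hat T=(\hat T-T)T^{-1}\hat T.$$

The second expression gives, for all vectors $u$ and $v$,

$$|u^{\mathrm T}\Gamma v|\le\hat\rho\,\|u\|\,\|\hat Tv\|_{T^{-1}}. \tag{A.1}$$

The first gives $\hat\omega_k+\hat b_k^{\mathrm T}\Gamma\hat b_k=\|\hat\tau_k\|_{T^{-1}}^2$. Since $\|\tau_k\|_{T^{-1}}^2=\omega_k\le1$,

$$|\omega_k-\hat\omega_k-\hat b_k^{\mathrm T}\Gamma\hat b_k|\le\hat\epsilon(2+\hat\epsilon),\qquad \|\hat T\hat b_k\|_{T^{-1}}\le1+\hat\epsilon. \tag{A.2}$$

The next two lemmas provide the least favorable distributions.

**Lemma 3.** *Suppose that a Hadamard matrix of order $4g$ exists, where $5\le g\le q/8$. Let $r,\ell\ge1$ satisfy $r(\ell+1)\le4g-2$, and put $\Lambda=g^\ell$. There are a basis $a_1,\dots,a_q\in\{\pm1\}^q$ of $\mathbb R^q$ and vectors $a_i^*=\sum_j\lambda_{ij}a_j\in\{\pm1\}^q$, $i\le r$, such that*

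$$\lambda_{ij}=\Lambda\,1\{i=j\}\ \ (j\le r),\qquad \lambda_{iq}=0,\qquad \sum_j\lambda_{ij}=1,\qquad \sum_j|\lambda_{ij}|\le11\Lambda. \tag{A.3}$$

**Proof of Lemma 3.** Put $m=4g-1$. Normalize the Hadamard matrix so that its first row and column consist of ones, and delete them. Replace $1$ by $0$ and $-1$ by $1$. The resulting $m\times m$ matrix $B$ has $2g$ ones in each column, and $B^{\mathrm T}B=g(I+\mathbf 1\mathbf 1^{\mathrm T})$.

Name the $q$ coordinates $v_1,\dots,v_m$, $y_1,\dots,y_m$ and $z_1,\dots,z_{q-2m}$, noting that $q-2m\ge2$. Choose $r$ disjoint chains in $\{1,\dots,m-1\}$, each consisting of $\ell+1$ consecutive indices. Consider the following $q-1$ linear forms, all with coefficients in $\{0,1\}$:

- $v_t$, where $t$ starts a chain, or $t<m$ belongs to no chain;
- $G_t=v_{t+1}+(B^{\mathrm T}y)_t$, where $t$ and $t+1$ belong to the same chain;
- $F_j=y_j+(Bv)_j$ for $j\le m$;
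- $S=\sum_{t\le m}v_t$;
- $z_2,\dots,z_{q-2m}$.

Since $B^{\mathrm T}F=B^{\mathrm T}y+g(v+S\mathbf 1)$, along each chain we have

$$v_{t+1}=gv_t+G_t-(B^{\mathrm T}F)_t+gS. \tag{A.4}$$

The listed forms therefore determine $v_1,\dots,v_{m-1}$, then $v_m$, and then $y$. Hence they are a basis of the forms not involving $z_1$.

Iterating (A.4) expresses the last variable of a chain as $\Lambda$ times its first variable, plus a combination of the $G_t$, $F_j$ and $S$. The absolute coefficients of this combination sum to at most $(3g+1)\Lambda/(g-1)\le4\Lambda$.

Now replace each coefficient vector $c$ by $\mathbf 1-2c$, and add $\mathbf 1$ to the list. Because $\mathbf 1$ involves $z_1$, we obtain a basis of sign vectors. Order it so that the chain starts come first and $z_{q-2m}$ comes last. Let $a_i^*$ be the sign vector obtained from the last variable of chain $i$. A relation $c=\sum_j\mu_jc_j$ becomes

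$$\mathbf 1-2c=\sum_j\mu_j(\mathbf 1-2c_j)+\Big(1-\sum_j\mu_j\Big)\mathbf 1.$$

Since $\sum_j|\mu_j|\le5\Lambda$, this proves (A.3). ∎

By Paley (1933), a Hadamard matrix of order $4g$ exists whenever $4g-1$ is a prime power. The prime number theorem for arithmetic progressions then allows us to take $g\sim q/8$ as $q\to\infty$. We do so in all asymptotic arguments. Write $\lambda_i=(\lambda_{i1},\dots,\lambda_{iq})^{\mathrm T}$.

**Lemma 4.** *Take the vectors of Lemma 3, a matrix $W=\operatorname{diag}(w_1,\dots,w_q)$ with $w_j>0$ and $\sum_jw_j=1$, and vectors $\xi_1,\dots,\xi_p\in[-1,1]^q$. For $\eta\in[0,\infty)^r$, put*

$$Z=1+\sum_i\eta_i,\qquad Q=W+\sum_i\eta_i\lambda_i\lambda_i^{\mathrm T}.$$

*For each $k\le p$, there is a distribution $P_{\eta,k}\in\mathcal P$ under which*

$$\omega_l=Z^{-1}\xi_l^{\mathrm T}WQ^{-1}W\xi_l,\qquad l\le p. \tag{A.5}$$

*If $\eta\ne0$, then $\mathcal A=\{k\}$. The distribution $P_0=P_{0,k}$ does not depend on $k$, and $\mathrm{TV}(P_{\eta,k}^n,P_0^n)\le n(Z-1)$.*

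**Proof of Lemma 4.** Let $R$ have distribution function $\sqrt{t/Z}$ on $(0,Z)$. The maximum of two independent copies of $R$ is then uniform on $(0,Z)$. Partition $(0,1]$ into intervals $I_j$ of lengths $w_j$, and $(1,Z)$ into intervals $I_i^*$ of lengths $\eta_i$. Set $Y=Ra_j$ if $R\in I_j$, and $Y=Ra_i^*$ if $R\in I_i^*$.

Given $R$, draw independent signs $\zeta_l$, with mean $\xi_{lj}$ if $R\in I_j$ and mean zero if $R>1$. Put $X_l=\zeta_lR_l$. Here $R_l=R$ if $R\le1$ or $l=k$. Otherwise, $R_l$ is an independent draw from the law of $R$ given $R>1$. All marginals are continuous.

Consider two observations, ordered so that $R>R'$. Then $a=Y/R$. If $R\le1$, then $x_l=\zeta_l$. If $R>1$, then $x_l$ equals $\zeta_l$ or $-\zeta_l'$, according to which of $R_l$ and $R_l'$ is larger. The larger one exceeds one, so $x_l$ has conditional mean zero. If $A$ has rows $a_j^{\mathrm T}$, it follows that

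$$ZT=A^{\mathrm T}QA,\qquad Z\tau_l=A^{\mathrm T}W\xi_l.$$

This shows that $T$ is nonsingular and proves (A.5).

The response is a function of $|X_k|=R$, so no other predictor is active. Given $R>1$, the variable $R$ is nondegenerate and independent of the other predictors. Thus, if $\eta\neq0$, the response is not a function of the other predictors, and $k$ is active. Finally, the conditional law given $R\le1$ is $P_0$, and $\Pr(R>1)=1-Z^{-1/2}\le Z-1$. ∎

**Proof of Theorem 1.** It suffices to take $q=2$, since further responses can be independent uniform variables. Let the predictors be independent and uniform on $(0,1)$. Let $K$ be independent of them and uniform on $\{1,\dots,M\}$, where $M\ge2$. For $k\le p$, an array $t\in[0,1/2]^{M\times2}$ and $0<\beta<1/2$, put

$$Y_1=K+t_{K1}+\beta X_k,\qquad Y_2=K+t_{K2}+\beta(1-X_k).$$

The probability integral transforms of the responses are $(K-1+X_k)/M$ and $(K-X_k)/M$. Their correlation matrix is nonsingular, and their difference is $(2X_k-1)/M$. Thus $\omega_k^{\mathrm{mRCC1}}=1$, all other utilities vanish, and $\mathcal A=\{k\}$.

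Let $\bar P_k$ be the law of the sample when the entries of $t$ are independent and uniform. Let $\bar P$ be the corresponding law for $\beta=0$, which does not depend on $k$. The $n$ values of $K$ are distinct with probability at least $1-n^2/(2M)$. In that case, the sample uses $2n$ different entries of $t$, and shifting one of them by at most $\beta$ costs at most $2\beta$ in total variation. Therefore,

$$\mathrm{TV}(\bar P_k,\bar P)\le n^2/(2M)+4n\beta,$$

which can be made arbitrarily small. The screening bound follows from $\sum_k\bar P(k\in\hat{\mathcal A})\le d$. The estimation bound follows by comparing $\bar P_1$ and $\bar P_2$, under which $\omega_1^{\mathrm{mRCC1}}$ equals one and zero, respectively. ∎

**Proof of Theorem 2.** Lemma 1 gives $\|\hat b_k\|\le\sqrt qD_q$. If $\hat\epsilon\le1$, then (A.1) and (A.2) give

$$\max_k|\hat\omega_k-\omega_k|\le3\hat\epsilon+2\hat\rho\sqrt qD_q.$$

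This is trivial if $\hat\epsilon>1$. The bound in the first part now follows from Lemma 2. It tends to zero under the stated conditions because $q^3(q/4)^q=o(n)$ for $q\le\log n/\log\log n$.

For the second part, use Lemma 3 with $r=1$ and $\ell=4g-3$. Write $\lambda=\lambda_1$ and $M=\sum_j|\lambda_{1j}|\ge\Lambda$. Since $\log\Lambda^2\sim q\log q$, we have $M^2/n\to\infty$.

For $0<\gamma<1$, take $w_j=(1-\gamma)|\lambda_{1j}|/M+\gamma/q$, so that $\lambda^{\mathrm T}W^{-1}\lambda\le M^2/(1-\gamma)$. Take $\xi_1=\mathbf 1$. For $l\ge2$, let $\xi_l\in\{\pm1\}^q$ satisfy $\lambda^{\mathrm T}\xi_l=M$. Under $P_{\eta,1}$, (A.5) and the Sherman–Morrison formula give

$$Z\omega_l=1-\frac{\eta(\lambda^{\mathrm T}\xi_l)^2}{1+\eta\lambda^{\mathrm T}W^{-1}\lambda}.$$

Since $\lambda^{\mathrm T}\mathbf 1=1$, it follows that

$$\omega_1\ge\frac{1-\eta}{1+\eta},\qquad \max_{l\ge2}\omega_l\le\frac1{\eta M^2}+\frac\gamma{1-\gamma},\qquad \mathrm{TV}(P_{\eta,1}^n,P_0^n)\le n\eta. \tag{A.6}$$

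Choose $\gamma=1/n$ and $\eta=1/(M\sqrt n)$. The three bounds tend to one, zero and zero, respectively. Under $P_0$, all utilities equal one. Hence the minimax error for $\omega_2$ is at least $1/2-o(1)$, and the constant estimator $1/2$ has error at most $1/2$.

With probability at least $1-n\eta$, all observations have $R\le1$. Every pair then satisfies $x_l=a^{\mathrm T}A^{-1}\xi_l$, so that $\hat\omega_l=1$ for all $l$. ∎

**Proof of Theorem 3.** Put $\beta=\delta/28$. By Lemma 2 and Markov's inequality, the event

$$\Omega=\{\hat\epsilon\le\beta,\ \ \hat\rho\le\bar\rho/40\}$$

has the probability stated in the first part. Since $\bar\rho L=\delta$, on $\Omega$ we also have $\sqrt2\hat\rho L\le\beta$.

*Size of Rule 1.* The vectors adjoined in Step 1 have Gram determinant at least $L^{2\hat r}$. Removing the projection $\Pi$ cannot decrease this determinant. By the Cauchy–Binet formula and Lemma 1,

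$$L^{2\hat r}\le2^qD_q^2\le q^q.$$

Each round of Step 3 retains at most

$$K=\binom{\nu+\hat r+1}{\hat r+1}\le\{e(1+t_\delta)\}^{\hat r+1}$$

predictors. Since $t_\delta\le C\delta^{-1/2}\log(2/\delta)$, the second part follows.

*Coverage of Rule 1.* Write

$$e_k=\hat b_k-u_k=(I-\Pi)\hat b_k+(\Pi\hat b_k-u_k).$$

The subspace $U$ lies in the range of $\Pi$. Hence the two terms are orthogonal in both the Euclidean and the $\hat T$ inner products. The first has $\hat T$-norm at most $\|\hat b_k\|_{\hat T}\le1$, and so Euclidean norm at most $L$. The second has Euclidean norm at most $L$, and so $\hat T$-norm at most one. Thus $\|e_k\|\le\sqrt2L$ and $\|e_k\|_{\hat T}^2\le2$.

Now work on $\Omega$. By (A.1), the number $y=\|\hat Te_k\|_{T^{-1}}$ satisfies

$$y^2=\|e_k\|_{\hat T}^2+e_k^{\mathrm T}\Gamma e_k\le2+\beta y.$$

Hence $y\le\sqrt2+\beta$, and (A.2) gives $\|\hat Tu_k\|_{T^{-1}}\le3$. Define

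$$\phi_k=\hat\omega_k+u_k^{\mathrm T}\Gamma u_k=(\hat\omega_k-u_k^{\mathrm T}\hat Tu_k)+\|\hat Tu_k\|_{T^{-1}}^2.$$

Using (A.1) and (A.2) again,

$$|\phi_k-\omega_k|\le\beta(2+\beta)+|e_k^{\mathrm T}\Gamma(\hat b_k+u_k)|\le\beta(2+\beta)+\beta(4+\beta)\le\delta/4.$$

Fix $k\in\tilde{\mathcal A}$. The terms quadratic in $u_l$ cancel in

$$\mathcal L(z_l)=\phi_l-\phi_k-\|\hat T(u_l-u_k)\|_{T^{-1}}^2,$$

so $\mathcal L$ is an affine function on $\mathbb R\times U$. We have $\mathcal L(z_k)=0$, and (G) gives $\mathcal L(z_l)\in[-38,-\delta/2]$ for $l\notin\tilde{\mathcal A}$.

The increasing affine map from this interval onto $[-1,1]$ sends zero to at least $1+\delta/38$. Compose $\mathcal L$ with this map and then with the Chebyshev polynomial of degree $\nu$, and call the result $f$. That Chebyshev polynomial is bounded by one on $[-1,1]$, and is at least $(1+\sqrt{2x})^\nu/2$ at $1+x$ for $x\ge0$. Therefore $|f(z_l)|\le1$ for $l\notin\tilde{\mathcal A}$, whereas

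$$f(z_k)\ge\tfrac12(1+\sqrt{\delta/19})^{\nu}>\tfrac12\{2e(1+t_\delta)\}^{\hat r+1}\ge K.$$

Suppose that $k$ is never retained. In each round, $\Phi_k$ is a combination of at most $K$ basis vectors with coefficients in $[-1,1]$. Since $f(z_l)$ is a linear function of $\Phi_l$, the basis must include an index in $\tilde{\mathcal A}$. The $s$ rounds then produce $s$ distinct elements of $\tilde{\mathcal A}\setminus\{k\}$, which is impossible.

*Coverage of Rule 2.* Put $v_i=\hat Bo_i$. Then $\hat b_k=\sum_i\theta_{ki}v_i$ and $\|v_i\|=\sigma_i$. The absolute entries of $o_i$ sum to at most $\sqrt q$. Thus, on $\Omega$, we have $\|v_i\|_{\hat T}\le\sqrt q$ and $\|\hat Tv_i\|_{T^{-1}}\le2\sqrt q$.

Let $H_{ij}=v_i^{\mathrm T}\Gamma v_j$. The definition of $\Gamma$ gives $|H_{ij}|\le5q$, and (A.1) gives $|H_{ij}|\le2\sqrt q\,\bar\rho\min(\sigma_i,\sigma_j)$. Hence $H$ is admissible. By (A.2), $|\psi_l(H)-\omega_l|\le\delta/4$ for every $l$. Condition (G) now shows that every $k\in\tilde{\mathcal A}$ is retained.

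*Size of Rule 2.* For each retained $k$, choose a matrix $H_k$ that certifies it. Call $l\neq k$ an exception for $k$ if $\psi_k(H_k)<\psi_l(H_k)+\delta/2$.

Put $G=5q^2\operatorname{diag}(\gamma_i)$. By diagonal dominance, $H_k+G$ is positive semidefinite. Let

$$\pi_k=(H_k+G)\theta_k,\qquad \chi_k=\hat\omega_k-\theta_k^{\mathrm T}G\theta_k.$$

Since $|\theta_{ki}|\le\sqrt q$, we have $|\pi_{ki}|\le10q^{5/2}\gamma_i$. If $l$ is not an exception for $k$, convexity gives

$$\delta/2\le\chi_k-\chi_l+2\pi_k^{\mathrm T}(\theta_k-\theta_l).$$

If neither of two retained indices is an exception for the other, adding the two inequalities gives $(\pi_k-\pi_l)^{\mathrm T}(\theta_k-\theta_l)\ge\delta/2$. The points with coordinates $y_{ki}=\sqrt{\gamma_i}\,\theta_{ki}+\pi_{ki}/\sqrt{\gamma_i}$ then satisfy

$$\|y_k-y_l\|^2\ge4(\pi_k-\pi_l)^{\mathrm T}(\theta_k-\theta_l)\ge2\delta.$$

All these points lie in the box $|y_i|\le11q^{5/2}\sqrt{\gamma_i}$. Divide the box into cells of side at most $\sqrt{\delta/q}$. Within a cell, every pair of retained indices involves an exception. A cell with $j$ retained indices thus has $\binom j2\le j(s-1)$, so $j<2s$. Consequently,

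$$|\hat{\mathcal A}|\le2s\prod_i\Big\lceil22q^3\sqrt{\gamma_i/\delta}\,\Big\rceil. \tag{A.7}$$

Let $j$ now denote the number of factors exceeding one; these are the first $j$ factors. The product $\prod_{i\le j}\sigma_i^2$ is at most the sum of the squared $j\times j$ minors of $\hat B$. By Lemma 1, it is at most $4^qD_q^2=4q^q$. For $i\le j$,

$$\sigma_i\ge\frac{\delta}{484q^6\bar\rho}=n^{1/2-\kappa+o(1)},$$

so $j=O(q\log q/\log n)$.

Put $\vartheta=\log\delta/\log\bar\rho$, which tends to $2\kappa\in(0,1)$. For large $n$, we have $\gamma_i\le(\bar\rho\sigma_i)^\vartheta=\delta\sigma_i^\vartheta$. The logarithm of the product in (A.7) is therefore at most

$$j\log(44q^3)+\frac\vartheta4\log(4q^q)=\Big\{\frac\kappa2+o(1)\Big\}q\log q.\qquad ∎$$

**Proof of Theorem 4.** Apply Lemma 3, noting that $\Lambda^2\ge n$. By (A.3), we can choose positive weights summing to one such that

$$w_q\ge\frac14,\qquad w_j\ge\frac1{22r\Lambda}\sum_i|\lambda_{ij}|\quad\text{for all }j. \tag{A.8}$$

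A ball of radius $\sqrt{44r\delta}$ in $\mathbb R^r$ has volume at most $(2\pi e\cdot44\delta)^{r/2}$. A maximal packing therefore gives $N=\lceil(c_0/\delta)^{r/2}\rceil$ points $t_1,\dots,t_N\in(0,1/44)^r$ with

$$\|t_h-t_l\|^2\ge44r\delta,\qquad h\ne l.$$

For $h\le N$, put $\eta_{hi}=t_{hi}/(22r\Lambda^2)$, and define $Q_h$ and $Z_h$ as in Lemma 4. Then $0<Z_h-1\le1/(968n)$. Also put

$$V_h=\frac1{11r}\sum_i\Big(\frac1{44}-t_{hi}\Big)^2.$$

Define $f_h\in\mathbb R^q$ by $f_{hi}=2\sqrt{1/44-t_{hi}}$ for $i\le r$ and $f_{hj}=0$ for $r<j<q$. By (A.3), $\lambda_i^{\mathrm T}f_h=\Lambda f_{hi}$, whatever the value of $f_{hq}$. Since $f_{hi}^2\le1/11$ for $i\le r$, we have $f_h^{\mathrm T}Q_hf_h<1/8$ when $f_{hq}=0$. Raising $f_{hq}$ to one adds $w_q\ge1/4$. Because $V_h<1/8$, we can choose $f_{hq}\in[0,1]$ so that

$$f_h^{\mathrm T}Q_hf_h=1/8+V_h.$$

Put $\xi^{(h)}=W^{-1}Q_hf_h$, that is,

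$$\xi^{(h)}_j=f_{hj}+\sum_i\frac{t_{hi}f_{hi}\lambda_{ij}}{22r\Lambda w_j}.$$

By (A.8), $|\xi_j^{(h)}|\le2/\sqrt{11}$ for $j<q$, while $\xi_q^{(h)}=f_{hq}$. Thus $\xi^{(h)}\in[-1,1]^q$.

Split the first $p'=\min(p,sN)$ predictors into at most $N$ groups, each of size at most $s$. Assign $\xi^{(l)}$ to the predictors in group $l$, and assign the zero vector to any remaining predictors. For $k$ in group $h$, let $P_k=P_{\eta_h,k}$ be the distribution from Lemma 4. Its active set is $\{k\}$.

We check that $P_k$ satisfies (G), with $\tilde{\mathcal A}$ equal to group $h$. By (A.5), the utility $\omega$ of a predictor in group $l$ satisfies

$$Z_h\omega=f_l^{\mathrm T}Q_lQ_h^{-1}Q_lf_l=f_l^{\mathrm T}Q_lf_l+f_l^{\mathrm T}(Q_l-Q_h)f_l+\|(Q_l-Q_h)f_l\|_{Q_h^{-1}}^2.$$

The first term is $1/8+V_l$. The second is

$$\frac2{11r}\sum_i(t_{li}-t_{hi})\Big(\frac1{44}-t_{li}\Big)=V_h-V_l-\frac{\|t_l-t_h\|^2}{11r}.$$

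For the third, put $\mu_i=(t_{li}-t_{hi})f_{li}$. Using $Q_h\succeq W$, the Cauchy–Schwarz inequality, (A.8) and (A.3), we bound it by

$$\sum_j\frac{(\sum_i\mu_i\lambda_{ij})^2}{(22r\Lambda)^2w_j}\le\sum_{i,j}\frac{\mu_i^2|\lambda_{ij}|}{22r\Lambda}\le\frac1{2r}\sum_i\mu_i^2\le\frac{\|t_l-t_h\|^2}{22r}.$$

Therefore,

$$Z_h\omega\le\frac18+V_h-\frac{\|t_l-t_h\|^2}{22r},$$

with equality when $l=h$. Since $Z_h\le2$, group $h$ leads every other group by at least $\delta$. It leads the ungrouped predictors, whose utilities vanish, by at least $1/16$. This proves (G).

For any rule that retains at most $d$ predictors, Lemma 4 gives

$$\frac1{p'}\sum_{k\le p'}P_k^n(k\in\hat{\mathcal A})\le\frac1{p'}\sum_{k\le p'}P_0^n(k\in\hat{\mathcal A})+\frac1{968}\le\frac d{p'}+\frac1{968}.$$

Coverage of at least $1/2$ under every $P_k$ thus requires $d\ge p'/3$. ∎

**Proof of Theorem 5.** With $g\sim q/8$, the integers in Theorem 4 satisfy $\ell\sim\log n/(2\log q)$ and $r\sim r_n$. Since $p\ge s\delta^{-r_n}$,

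$$\log(d^*/s)\ge\{1/2+o(1)\}\,r_n\log(c_0/\delta).$$

This gives both lower bounds.

The coverage probability in Theorem 3 tends to one. For the upper bounds, we may pass to a subsequence along which $\log(1/\delta)/\log n\to\kappa\in[0,\kappa_0]$. If $\kappa=0$, then $2\log L\sim\log n$, and Rule 1 gives

$$\log(d^*/s)\le\{1+o(1)\}\,r_n\log\{C\delta^{-1/2}\log(2/\delta)\}.$$

This proves the first part, and also the second when $\kappa=0$. If $\kappa>0$, Rule 2 gives $\log(d^*/s)\le\{\kappa/2+o(1)\}q\log q$, as required. ∎

**Proof of Corollary 1.** Suppose that $q\le c_1(\log n)^2/\log\log n$ with $c_1\le1$. For large $n$, the exponent in the second part of Theorem 3 is at most $1+3c_1\log n$. If $c_1$ is small enough, Rule 1 retains at most $\sqrt n$ predictors, and its coverage probability tends to one.

Suppose instead that $q\ge c_2(\log n)^2/\log\log n$. For large $n$, the integers in Theorem 4 satisfy $\ell+1\le\log n/\log\log n$ and $r\ge(c_2/3)\log n$. If $c_2$ is large enough, then $(c_0/\delta)^{r/2}\ge3n$, and hence $d^*\ge n$. ∎
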